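\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,tcolorbox,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sol}{\operatorname{sol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}

\title{\textbf{Certifying Stochastic Simulation-Gap Functions Without a Union Bound over the Grid}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic simulation-gap function bounds the mismatch between a nominal model and a stochastic simulator. Sangeerth, Lavaei, and Jagtap fit such a function, with $z$ coefficients, on a grid of $N$ states and $M$ inputs. Their guarantee concerns the mean successor at each state-input pair separately. Given Lipschitz and variance bounds, we compute a gap function that, with confidence $1-\beta$, is valid at all pairs at once and minimizes a convex cost up to a margin $\eta$. On a grid of mesh proportional to $\eta$, the expected number of simulator runs is $O(\chi NM\ln(z/\beta))$. For independent runs, $\chi$ is of order $\eta^{-2}$. If seeds can be reused, the gap is mean-square Lipschitz, and the state dimension is at least three, then $\chi$ does not depend on $\eta$. If the gap is Lipschitz for each noise realization, $\chi=1/\alpha$ suffices to bound the actual successor with risk $\alpha$, at a cost competitive with the best bound of risk $\alpha/4$. This gives finite-horizon guarantees for true trajectories. On a cube, for small $\eta$ and $z\le NM$, these counts are of optimal order in the worst case over templates, whereas estimating the mean gap uniformly requires $\ln(NM/\beta)$ in place of $\ln(z/\beta)$.
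\end{abstract}

\section{Introduction}
A controller proved correct on a mathematical model is only as reliable as that model. High-fidelity simulators capture effects that the model omits, so they are a natural source of data for bounding the model error. Once such a bound is certified, robust methods such as symbolic control \cite{reissig} can be applied to the model. The price is the number of simulator runs.

In \cite{akella}, the gap is a single number with a probabilistic guarantee. In \cite{det}, it is a function of the state and input, for a deterministic simulator. In \cite{src}, Sangeerth, Lavaei, and Jagtap treat stochastic simulators by fitting a template with $z$ coefficients to sample means at $N$ grid states and $M$ inputs. Their main result \cite[Thms.~4.3 and 4.4]{src} bounds the mean gap with confidence $1-\beta$ at each fixed state-input pair. For a margin $\eta$ and a noise variance $\sigma^2$, it takes of order $\sigma^2/(\eta^2\beta)$ runs per grid pair. However, a controller designed from the fitted function visits pairs that depend on the data, so it needs the bound at all pairs at once. Guarantees for the true trajectory are left open in \cite{src}.

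The usual route to a simultaneous guarantee is to estimate the gap uniformly and then fit the template. Optimal rates for uniform estimation are known for independent runs \cite{stone} and, through multilevel Monte Carlo, for runs that share their noise \cite{hs,heinrich}. In the regimes studied here, these rates contain the logarithm of the grid size, which comes from a union bound. The same logarithm appears when the guarantees of \cite{schildbach} for several chance constraints are required jointly, and in the bounds of \cite{zheng} for linear programs with sampled right-hand sides.

This logarithm is known to be avoidable when selecting the best of many noisy values \cite{evendar}, the best few \cite{kal10,kal12}, or the best basis of a matroid \cite{cgl}. The first case corresponds to a constant template with independent runs, for which instance-dependent bounds are also available \cite{dmg,zhao}. Trajectory guarantees for unknown stochastic systems have been obtained from Markov abstractions \cite{nazeri,darsy} and from reachable sets \cite{closedloop}. We are not aware of a result that determines the number of runs needed for a state- and input-dependent gap function.

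{\bf Key Contribution.} We show that the logarithm need only count the coefficients of the template. Given Lipschitz and variance bounds, Theorem~\ref{thm:main} certifies a nearly optimal gap function on the whole state-input set with an average of
\[
O\big(\max\{1,\sigma^2/\eta^2\}\ln(z/\beta)\big)
\]
independent runs per grid pair. With reusable seeds, a mean-square Lipschitz gap, and at least three state variables, the average drops to $O(\ln(z/\beta))$ for a fixed system, however small $\eta$ is. Under a pathwise Lipschitz condition, $O(\alpha^{-1}\ln(z/\beta))$ runs per pair bound the actual successor with risk $\alpha$, and hence true trajectories over a finite horizon. Theorem~\ref{thm:lower} gives matching worst-case lower bounds on a cube for small $\eta$.

The saving over the best uniform estimators is the replacement of $\ln(NM/\beta)$ by $\ln(z/\beta)$. The saving of $\eta^{-2}$ from seeds rests on the multilevel idea of \cite{hs}. Our proofs also use support constraints \cite{cc,gw}, Clarkson's sampling algorithm \cite{clarkson}, and a counting argument in the style of \cite{kal12}. The new steps are a coupling that removes the union bound (Lemma~\ref{lem:couple}) and a random tightening of a few constraints that makes the program cheap to solve exactly (Lemma~\ref{lem:alg}).

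\section{System Description}
\textbf{Notations.} The Euclidean norm is $\|\cdot\|$. The letter $C$ stands for absolute constants, which may change between occurrences. We write $\kl(a,b)$ for the relative entropy between Bernoulli laws with means $a$ and $b$. Throughout, $\eta>0$, $0<\beta\le 1/10$, and $0<\alpha\le1/4$.

The state set $X\subset\R^n$ is compact, and the input set $U$ has $M$ elements. The nominal model and the simulator are
\[
\Sigma: x^+=f(x,u),\qquad \hat\Sigma: x^+=\hat f(x,u,w).
\]
Both maps are measurable with values in $\R^n$. The map $f$ is known, while $\hat f$ and the law of $w$ are not. A \emph{run} returns $\hat f(x,u,w)$ at a chosen pair without revealing $w$. With \emph{independent runs}, each run draws a fresh $w$. With \emph{reusable seeds}, a run may instead repeat the $w$ of an earlier run.

Fix a component $i$ and define
\begin{align*}
G(x,u,w)&=\hat f_i(x,u,w)-f_i(x,u),\\
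g(x,u)&=\E_w G(x,u,w),\\
g_\alpha(x,u)&=\min\{t\ge0:\PP_w(|G(x,u,w)|>t)\le\alpha\}.
\end{align*}
Note that $\PP_w(|G|\ge g_\alpha)\ge\alpha$. For the \emph{mean gap}, we put $\underline g=\overline g=|g|$. For the \emph{tail gap}, we put $\underline g=g_\alpha$ and $\overline g=g_{\alpha/4}$.

A \emph{template} consists of the functions $\gamma_q(x,u)=q^\top p(x,u)$, $q\in Q$, and a cost $J:Q\to\R$. Here $p:X\times U\to\R^z$ is known and bounded, $Q\subseteq\R^z$ is nonempty, closed, and convex, and $J$ is continuous and convex with bounded sublevel sets. To cover infeasible programs, we add a point $q=\infty$ with $\gamma_\infty\equiv+\infty$ and $J(\infty)=+\infty$.

\begin{tcolorbox}[width=\linewidth,colback=white,colframe=black]
\begin{problem}\label{prob}
Using as few runs as possible, find $\hat q$ such that, with probability at least $1-\beta$, both of the following hold:
\begin{enumerate}
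\item[(i)] $\gamma_{\hat q}\ge\underline g$ on all of $X\times U$;
\item[(ii)] $J(\hat q)\le J(q)$ for every $q\in Q$ with $\gamma_q\ge\overline g+\eta$ on $X\times U$.
\end{enumerate}
\end{problem}
\end{tcolorbox}

\begin{remark}
The robust program of \cite{src} concerns the mean gap with $J(q)=\sup\gamma_q$. Another natural cost is the average of $\gamma_q$, which rewards a tight fit at every state. For either cost, if the template is closed under adding positive constants, (ii) says that $J(\hat q)$ exceeds the cost of the best valid mean-gap function by at most $\eta$. The theorem in \cite{src} has no counterpart of (ii).
\end{remark}

\section{Data-driven Framework}
Discretization will reduce Problem~\ref{prob} to finitely many constraints with unknown right-hand sides, so we study that situation first. Let $\I$ be a finite set. Let $\phi_j:Q\to\R$, $j\in\I$, be known, continuous, and concave, and put $\phi_j(\infty)=+\infty$. For $W\in\R^{\I}$ and $S\subseteq\I$, consider the scenario convex program
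\begin{equation}\label{eq:scp}
\min_{q\in Q\cup\{\infty\}}J(q)\quad\text{s.t.}\quad \phi_j(q)\ge W_j,\ \ \forall j\in S.
\end{equation}
Order $Q$ lexicographically by $(J(q),q_1,\dots,q_z)$, and place $\infty$ last. Since the sublevel sets of $J$ are compact, \eqref{eq:scp} has a first feasible point $\sol(W,S)$. We write $\sol(W)=\sol(W,\I)$ and $d=z+1$. The following facts are classical; see, e.g., \cite{cc}.

\begin{lemma}\label{lem:basis}
(a) If $\sol(W,S)$ satisfies all constraints in $\I$, it equals $\sol(W)$.
(b) Every $S$ contains a set $B$, called a basis, with $|B|\le d$ and $\sol(W,B)=\sol(W,S)$.
\end{lemma}
\begin{proof}
Part (a) holds because adding constraints shrinks the feasible set. For (b), let $Q'$ be the set of points of $Q$ that strictly precede $\sol(W,S)$. It is convex, because $J$ is convex and the lexicographic order on $\R^z$ is preserved by convex combinations. The convex sets $Q'$ and $\{q\in Q:\phi_j(q)\ge W_j\}$, $j\in S$, have no common point. By Helly's theorem, some subfamily of at most $z+1$ of them has no common point. Take for $B$ the indices of the constraints in that subfamily.
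\end{proof}

The right-hand sides will be sums of independent estimates. Let $V$ be a finite set of \emph{nodes}, and give each $j\in\I$ a \emph{path} $P(j)\subseteq V$. For numbers $(y_v)_{v\in V}$, write $\bar y_j=\sum_{v\in P(j)}y_v$. Even if many estimates are too low, the next lemma shows that the optimizer is unlikely to violate any true constraint.

\begin{lemma}\label{lem:couple}
Let $Y_v$, $v\in V$, be independent real random variables. Let $a_v$ and $e_j$ be constants, and put $\pi_v=\PP(Y_v<a_v)$ and $W_j=e_j+\bar Y_j$. With probability at least
\begin{equation}\label{eq:couple}
1-d\max_{j\in\I}\bar\pi_j,
\end{equation}
one has $\phi_j(\sol(W))\ge e_j+\bar a_j$ for all $j\in\I$.
\end{lemma}
\begin{proof}
Discard nodes that lie on no path. We may assume that all $\pi_v<1$, since otherwise the claim is trivial. For each $v$, draw independently
\begin{itemize}
\item $Y'_v$ from the law of $Y_v$ given $Y_v\ge a_v$;
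\item $Y''_v$ from the law of $Y_v$ given $Y_v<a_v$, if $\pi_v>0$;
\item a Bernoulli variable $\xi_v$ with mean $\pi_v$.
\end{itemize}
We can realize $Y_v$ as $Y'_v$ when $\xi_v=0$ and as $Y''_v$ when $\xi_v=1$. Put $W'_j=e_j+\bar Y'_j$. Then $W'_j\ge W_j$ and $W'_j\ge e_j+\bar a_j$ for all $j$.

Let $q'=\sol(W')$, and choose a basis $B$ for it by a fixed rule. The set $B$ is independent of $(\xi_v)$. Hence, with probability at least \eqref{eq:couple}, $\xi_v=0$ for every $v\in\bigcup_{j\in B}P(j)$. On this event, $W$ and $W'$ agree on $B$, so $\sol(W,B)=q'$. Also $\phi_j(q')\ge W'_j\ge W_j$ for all $j$. Lemma~\ref{lem:basis}(a) gives $\sol(W)=q'$, and $\phi_j(q')\ge e_j+\bar a_j$ for all $j$.
\end{proof}

\begin{remark}
A factor of order $z$ is needed in \eqref{eq:couple}. If $z$ separate coefficients are each fitted to one estimate that is too low with probability $\pi$, some constraint fails with probability $1-(1-\pi)^z$. For this reason, \cite[Lemma~3.2]{src}, which has no such factor, must be read one constraint at a time.
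\end{remark}

Lemma~\ref{lem:couple} does not control the cost, because a single overestimate can spoil the optimum. We correct overestimates adaptively, under the following assumption.

\begin{assumption}\label{ass:est}
There are numbers $m\ge\max\{2,|\I|\}$ and $\chi\ge1$, and each node has an integer level $\ell_v\ge0$, such that:
\begin{enumerate}
\item[(a)] Each path has at most one node per level. Level $\ell$ has at most $m2^{-n\ell}$ nodes, each on at most $2^{n\ell}$ paths. Either all levels are zero or $n\ge3$.
\item[(b)] Each node has unknown numbers $a_v\le b_v\le c_v$. For any $\delta\le1/2$, at most $C\chi5^{\ell_v}\ln(1/\delta)$ fresh runs produce a \emph{low estimate}, which lies in $[a_v,b_v]$ except with probability $\delta$. The same holds for a \emph{high estimate} and the interval $[b_v,c_v]$. Different estimates are independent.
\end{enumerate}
\end{assumption}

Put $\delta=\beta/(8d)$, $\Lambda=\ln(1/\delta)$, and $\delta_v=2^{-\ell_v}\delta$. Let $K\ge0$ be the least integer with $2^K\ge1+2\ln m/\Lambda$, so that
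\begin{equation}\label{eq:K}
\delta^{2^K}\le\delta/m^2,\qquad 2^K\le2+4\ln m/\Lambda.
\end{equation}
For $0\le k\le K$, let $Y_{v,k}$ be a low estimate with failure probability $\delta_v^{2^k}$. Let $Z_v$ be a high estimate with failure probability $\delta_v^{2^K}$. Independently of these, \emph{mark} each $j\in\I$ independently with probability $m^{-1/2}$. Define
\[
W_j^k=\sum_{v\in P(j)}\min_{k'\le k}Y_{v,k'},\qquad
W_j=\begin{cases}\bar Z_j,&j\text{ marked},\\ W_j^K,&\text{otherwise}.\end{cases}
\]
In the analysis, all estimates are regarded as drawn in advance. The procedure pays for an estimate only when it first uses it, and then stores it.

\smallskip
\noindent\textbf{Procedure.}
\begin{enumerate}
\item Let $S$ be the set of marked indices, and compute $W_j$ for $j\in S$.
\item Compute the iterate $q=\sol(W,S)$.
\item For each $j\notin S$, compute $W_j^0,W_j^1,\dots,W_j^K$ in turn, stopping as soon as $W_j^k\le\phi_j(q)$. Call $j$ \emph{violated} if this never happens.
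\item If no index is violated, return $\hat q=q$. Otherwise, add all violated indices to $S$ and go to step 2.
\end{enumerate}

The marked constraints are deliberately too strict. They force every iterate to leave slack at almost all other constraints, where step 3 then stops early.

\begin{lemma}\label{lem:alg}
Under Assumption~\ref{ass:est}, the procedure solves at most $d+1$ programs and uses at most $C\chi m\Lambda$ runs in expectation. With probability at least $1-\beta$,
\begin{enumerate}
\item[(i)] $\phi_j(\hat q)\ge\bar a_j$ for all $j\in\I$, and
\item[(ii)] $J(\hat q)\le J(q)$ whenever $\phi_j(q)\ge\bar c_j$ for all $j\in\I$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Termination.} Since $W_j^k$ is nonincreasing in $k$, step 3 finds exactly the indices with $\phi_j(q)<W_j$. Thus $\hat q=\sol(W)$ by Lemma~\ref{lem:basis}(a). As in \cite{clarkson}, fix a basis $B$ of $\I$. An iterate never comes after $\sol(W)$ in the order. If it satisfies the constraints in $B$, it does not come before $\sol(W,B)=\sol(W)$ either, so it is the last iterate. Hence every other pass adds an element of $B$ to $S$, and there are at most $d+1$ passes.

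\emph{Correctness.} Let $\mathcal G$ be the event that $Y_{v,K}\in[a_v,b_v]$ and $Z_v\in[b_v,c_v]$ for all $v$. There are at most $2m$ nodes, so \eqref{eq:K} gives
\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le4\delta/m\le\beta/(4m).
\end{equation}
On $\mathcal G$ we have $W_j\le\bar c_j$ for all $j$, which gives (ii). On $\mathcal G$, (i) also holds for the marked indices.

For the unmarked indices, condition on the marks and on $(Z_v)$. Apply Lemma~\ref{lem:couple} to $Y_v=\min_kY_{v,k}$, giving each marked index an empty path and the constant $e_j=\bar Z_j$, and setting $e_j=0$ otherwise. Here $\pi_v\le\sum_k\delta_v^{2^k}\le2\delta_v$, so $\bar\pi_j\le4\delta$. Thus (i) holds for all unmarked indices except with probability $4d\delta=\beta/2$. With \eqref{eq:good}, this proves the probability claim.

\emph{Few indices lack slack.} Call $j$ \emph{tight} at $q$ if $\phi_j(q)<\bar Z_j$. No marked index is tight at an iterate. Condition on all estimates, leaving the marks random. By Lemma~\ref{lem:basis}(b), each iterate solves a program with at most $d$ constraints, each with right-hand side $\bar Z_j$ or $W_j^K$. It therefore belongs to a list of at most $(2m+1)^d$ points, and this list does not depend on the marks.

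Put $t_0=(d+1)\sqrt m\ln(2m+1)$. If a point of the list has more than $t_0$ tight indices, the probability that none of them is marked is at most $e^{-t_0/\sqrt m}=(2m+1)^{-d-1}$. So, except with probability $1/m$, every iterate has at most $t_0$ tight indices.

On $\mathcal G$, let $T$ be the set of indices that are marked or tight at some iterate. On $\mathcal G^c$, let $T=\I$. Then
\begin{equation}\label{eq:T}
\E|T|\le\sqrt m+(d+1)t_0+2\le Cd^2\sqrt m\ln m.
\end{equation}

\emph{Runs spent on indices outside $T$.} At a node of level $\ell$, the estimates $Y_{v,0},\dots,Y_{v,k}$ together cost at most
\begin{equation}\label{eq:stage}
C\chi\Lambda\,5^\ell(1+\ell)\,2^k
\end{equation}
runs. The same bound with $k=K$ covers $Z_v$.

Let $\tau_j$ be the first $k$ with $Y_{v,k}\le b_v$ for all $v\in P(j)$, or $K$ if there is none. Then
\[
\PP(\tau_j>k)\le\sum_{\ell\ge0}(2^{-\ell}\delta)^{2^k}\le2\delta^{2^k}\le2^{-2^k}.
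\]
If $j\notin T$, every iterate satisfies $\phi_j(q)\ge\bar Z_j\ge\bar b_j$, so step 3 stops by stage $\tau_j$. For a node $v$ of level $\ell$, let $\tau_v^*$ be the largest $\tau_j$ among the paths through $v$. There are at most $2^{n\ell}$ such paths, so
\[
\E\,2^{\tau_v^*}\le1+\sum_{k\ge0}2^k\min\{1,2^{n\ell-2^k}\}\le C(1+n\ell).
\]
By \eqref{eq:stage}, the expected number of runs spent on indices outside $T$ is at most
\[
C\chi m\Lambda\sum_\ell2^{-n\ell}5^\ell(1+n\ell)^2\le C\chi m\Lambda.
\]
Indeed, either only $\ell=0$ occurs, or $n\ge3$ and $5^\ell\le2^{0.8n\ell}$.

\emph{Runs spent on indices in $T$.} Put $\theta=\E|T|/m\le1$. The expected number of level-$\ell$ nodes on the paths of $T$ is at most
\[
m\min\{\theta,2^{-n\ell}\}\le m\,\theta^{0.1}\,2^{-0.9n\ell}.
\]
Charge each such node for all its estimates, using \eqref{eq:stage}, and sum over $\ell$ as before. This gives at most $C\chi m\Lambda\,2^K\theta^{0.1}$ runs. If $m\le d^8$, then $2^K\le34$ by \eqref{eq:K}. If $m>d^8$, then $\theta\le Cm^{-1/4}\ln m$ by \eqref{eq:T}, while $2^K\le C\ln m$. In both cases $2^K\theta^{0.1}\le C$.
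\end{proof}

\section{Formal Quantification of the Simulation Gap}
We now apply Lemma~\ref{lem:alg} to Problem~\ref{prob}. Each result uses only some of the following conditions.

\begin{assumption}\label{ass:sys}
For known $\sigma,L>0$ and all $x,x'\in X$, $u\in U$:
\begin{enumerate}
\item[(H1)] $\Var G(x,u,w)\le\sigma^2$, and $g(\cdot,u)$ is $L$-Lipschitz;
\item[(H2)] $\Var\big(G(x,u,w)-G(x',u,w)\big)\le L^2\|x-x'\|^2$;
\item[(H3)] $|G(x,u,w)-G(x',u,w)|\le L\|x-x'\|$ almost surely.
\end{enumerate}
\end{assumption}

\begin{remark}
In \cite[Assumptions~3.1 and 4.1]{src}, the variance is bounded, and $f_i$, the empirical mean of $\hat f_i$, and the template are Lipschitz. Read as almost sure statements with deterministic constants, these imply (H1)--(H3), with $L$ the sum of the first two Lipschitz constants. Indeed, an average of i.i.d.\ variables lies almost surely in a closed interval only if each variable does. We need no continuity of the template.
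\end{remark}

Enclose $X$ in a cube of diameter $D>0$. Let $h\ge0$ be the least integer with $LD2^{-h}\le\eta/4$, and put $N=2^{nh}$. We consider three settings.
\begin{enumerate}
\item[\textbf{A.}] Mean gap, (H1), and independent runs. Here $\chi=\max\{1,\sigma^2/\eta^2\}$.
\item[\textbf{B.}] Mean gap, (H1), (H2), reusable seeds, and $n\ge3$. Here $\chi=\max\{1,\sigma^2/(LD)^2\}$.
\item[\textbf{C.}] Tail gap, (H3), and either kind of runs. Here $\chi=1/\alpha$.
\end{enumerate}

\begin{theorem}\label{thm:main}
In each of the Settings A, B, and C, and for every template, Problem~\ref{prob} can be solved with at most $z+2$ convex programs and an expected number of runs at most
\begin{equation}\label{eq:main}
C\,\chi\,NM\ln(z/\beta),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
For $0\le\ell\le h$, partition the cube into nested dyadic subcubes of diameter $D2^{\ell-h}$. Their nonempty intersections with $X$ are the cells of level $\ell$. Choose a point in each cell, and denote the cells of level zero by $X_r$ and their points by $x_r$.

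The indices are $j=(r,u,s)$ with $s=\pm1$ in Settings A and B, and $j=(r,u)$ in Setting C. Put $m=2NM$ and
\[
\phi_j(q)=\inf_{x\in X_r}\gamma_q(x,u)-\eta/4.
\]
This function is concave and finite on $\R^z$, hence continuous. We verify Assumption~\ref{ass:est} in such a way that, for each $(r,u)$,
\begin{equation}\label{eq:sandwich}
\max_j\bar a_j=\underline g(x_r,u),\quad \max_j\bar c_j\le\overline g(x_r,u)+\eta/2,
\end{equation}
where $j$ ranges over the indices belonging to $(r,u)$.

For means we use the median of means \cite{ny}. Given a variable with variance at most $\nu^2$, average blocks of $\lceil4\nu^2/\epsilon^2\rceil$ samples, and take the median of $\lceil8\ln(1/\delta)\rceil$ block averages. By Chebyshev's inequality, each average misses the mean $a$ by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. Adding $\epsilon$ or $3\epsilon$ gives a low or a high estimate for the triple $(a,a+2\epsilon,a+4\epsilon)$. At level $\ell$ we take $\epsilon_\ell=0.9^\ell\eta/80$, so that $\sum_\ell4\epsilon_\ell\le\eta/2$.

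\emph{Setting A.} Each index is its own path, a single node of level zero. Its samples are $sG(x_r,u,w)$, with mean $a_j=sg(x_r,u)$. An estimate costs at most $C\chi\ln(1/\delta)$ runs, and \eqref{eq:sandwich} holds.

\emph{Setting B.} A node consists of a cell of any level, an input, and a sign. The path of $(r,u,s)$ consists of the cells containing $X_r$, one per level, with the same $u$ and $s$. Assumption~\ref{ass:est}(a) follows by counting subcubes.

Consider a node of level $\ell<h$. Let $y$ be the point of its cell and $y'$ the point of the parent cell. A sample is
\[
s\big(G(y,u,w)-G(y',u,w)\big),
\]
obtained from two runs with one fresh seed. By (H2), its standard deviation is at most $LD2^{\ell+1-h}\le2^\ell\eta$. At level $h$, a sample is $sG(y,u,w)$, with standard deviation at most $\sigma\le\sqrt\chi LD\le\sqrt\chi\,2^h\eta$. Since $4/0.81<5$, an estimate at level $\ell$ costs at most $C\chi5^\ell\ln(1/\delta)$ runs. The means telescope along each path to $\bar a_j=sg(x_r,u)$, which gives \eqref{eq:sandwich}.

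\emph{Setting C.} Each index is again its own path. Take for $(a_j,b_j,c_j)$ the values of $(g_\alpha,g_{\alpha/2},g_{\alpha/4})$ at $(x_r,u)$, so that \eqref{eq:sandwich} holds. The low estimate is the least $t\ge0$ exceeded by at most a fraction $3\alpha/4$ of independent samples of $|G(x_r,u,w)|$.

If $t<a_j$, then at most this fraction of the samples is at least $a_j$, although each sample is so with probability at least $\alpha$. If $t>b_j$, then more than this fraction exceeds $b_j$, although each sample does so with probability at most $\alpha/2$. By the multiplicative Chernoff bounds, $C\alpha^{-1}\ln(1/\delta)$ samples make the total probability of these events at most $\delta$. For the high estimate, replace $\alpha$ by $\alpha/2$.

\emph{From the grid to $X$.} The functions $\underline g$ and $\overline g$ are $L$-Lipschitz in $x$. For the mean gap this follows from (H1). For the tail gap it follows from (H3), because an almost sure inequality between random variables passes to their quantiles.

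Consider the event in Lemma~\ref{lem:alg}. For $x\in X_r$, part (i) of that lemma and \eqref{eq:sandwich} give
\[
\gamma_{\hat q}(x,u)\ge\underline g(x_r,u)+\eta/4\ge\underline g(x,u).
\]
If $\gamma_q\ge\overline g+\eta$, then $\phi_j(q)\ge\overline g(x_r,u)+\eta/2\ge\bar c_j$ for every $j$, so part (ii) gives $J(\hat q)\le J(q)$. Finally, $\Lambda\le C\ln(z/\beta)$ because $\beta\le1/10$.
\end{proof}

The next theorem shows that \eqref{eq:main} cannot be improved in general, even by adaptive and randomized procedures.

\begin{theorem}\label{thm:lower}
Let $X$ be a cube of diameter $D$, and let $\eta\le LD/(16\sqrt n)$. In Settings A and B assume $\eta\le\sigma/8$, and in Setting B also $\sigma\le LD$. Let $\bar T$ be the worst-case expected number of runs of a procedure that solves Problem~\ref{prob} for all simulators of the setting. There is $\kappa_n>0$, depending only on $n$, such that:
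\begin{enumerate}
\item[(a)] For every template that contains the nonnegative constants and has $J(q)=\sup\gamma_q$,
\[\bar T\ge\kappa_n\chi NM\ln(1/\beta).\]
\item[(b)] For every $z\le NM$, there is a piecewise constant template with at most $z$ coefficients, whose cost is the average of $\gamma_q$, for which
\[\bar T\ge\kappa_n\chi NM\ln(z/\beta).\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\bar T<\infty$. Divide each side of $X$ into $\lfloor LD/(16\sqrt n\,\eta)\rfloor$ equal parts. A \emph{box} is one of the resulting subcubes together with an input. Since $2^h<8LD/\eta$, the number $m'$ of boxes satisfies $m'\ge(256\sqrt n)^{-n}NM$. Each subcube has side at least $16\eta/L$. For box $j$, with center $y_j$ and input $u_j$, put
\[
\psi_j(x,u)=\mathbf 1\{u=u_j\}\max\Big\{0,\,1-\frac{L\|x-y_j\|}{8\eta}\Big\}.
\]

\emph{Hard simulators.} For a set $S$ of boxes, define $G$ as follows, and let all other components of $\hat f$ equal those of $f$.
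\begin{itemize}
\item In Setting A, $G=4\eta\sum_{j\in S}\psi_j+\sigma w$, with $w$ standard normal.
\item In Setting B, $G=4\eta\sum_jw_j\psi_j$. The $w_j\in\{-2,2\}$ are independent, with mean $1$ for $j\in S$ and mean $0$ otherwise.
\item In Setting C, $G=4\eta\sum_jw_j\psi_j$. The $w_j\in\{0,1\}$ are independent, with mean $2\alpha$ for $j\in S$ and mean $\alpha/4$ otherwise.
\end{itemize}
Each $\psi_j$ vanishes outside the interior of its box, so every realization of $G$ is $L$-Lipschitz in $x$. In Settings A and B the variance is at most $\sigma^2$. In all settings,
\[
\underline g=\overline g=4\eta\sum_{j\in S}\psi_j.
\]

A run in box $j$ can be reproduced from at most one fresh draw of a variable whose law depends only on whether $j\in S$. In Settings B and C, this variable is the coordinate $w_j$ of the seed, which is stored for reuse. In Setting A, it is normal with mean $4\eta\mathbf 1\{j\in S\}$ and variance $\sigma^2$; one multiplies it by $\psi_j(x,u)$ and adds independent normal noise to restore the variance. The relative entropy of its law for $j\notin S$ with respect to its law for $j\in S$ is, in the three settings,
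\[
8\eta^2/\sigma^2,\qquad\kl(\tfrac12,\tfrac34)\le1,\qquad\kl(\tfrac\alpha4,2\alpha)\le4\alpha.
\]
Each of these is at most $8/\chi$.

Let $T_j$ count the runs in box $j$. For $j\notin S$ and any event $E$ determined by the output, the change-of-measure inequality for sequential sampling \cite[Lemma~1]{kcg} gives
\begin{equation}\label{eq:com}
\kl\big(\PP_S(E),\PP_{S\cup\{j\}}(E)\big)\le(8/\chi)\,\E_ST_j.
\end{equation}

\emph{Consequences of success.} Let $F=\{j:\gamma_{\hat q}(y_j,u_j)\ge4\eta\}$. Success for $S$ implies $S\subseteq F$. We choose $k$ so that success also implies $|F|\le m'/2$ whenever $|S|=k$.

In case (a), take $k=0$. Success then implies $\sup\gamma_{\hat q}\le\eta$, so $F$ is empty.

In case (b), put $z'=\min\{z,m'\}$ and $k=\lfloor z'/8\rfloor$. Split the boxes into $z'$ nonempty groups of at most $2m'/z'$ boxes. Take the indicators of the groups as basis functions, with $Q=[0,\infty)^{z'}$. If $|S|=k$, the function equal to $5\eta$ on the groups meeting $S$ and to $\eta$ elsewhere dominates $\overline g+\eta$. Its average is at most $\eta+8\eta k/z'\le2\eta$. Success therefore implies $4\eta|F|/m'\le J(\hat q)\le2\eta$, as required.

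\emph{Counting.} Choose $(S,j)$ uniformly among the pairs with $|S|=k$ and $j\notin S$. Put $E_{S,j}=\{S\subseteq F,\ j\notin F\}$. Let $P_0$ and $P_1$ be the averages of $\PP_S(E_{S,j})$ and $\PP_{S\cup\{j\}}(E_{S,j})$. By the previous step, $P_0\ge(1-\beta)/2\ge0.45$.

For a fixed set $S'$ of size $k+1$, the events $E_{S'\setminus\{j\},j}$, $j\in S'$, are disjoint, and each is a failure for $S'$. Hence $P_1\le\beta/(k+1)$. Averaging \eqref{eq:com} and using the joint convexity of $\kl$, we obtain
\begin{align*}
\frac{8\bar T}{\chi(m'-k)}&\ge\kl(P_0,P_1)\ge P_0\ln\frac1{P_1}-\ln2\\
&\ge0.14\ln\frac{k+1}\beta,
\end{align*}
where the last step uses $\beta\le1/10$. We have $m'-k\ge7m'/8$, and in case (b) also $k+1\ge z'/8\ge(256\sqrt n)^{-n}z/8$. Since $\ln((k+1)/\beta)\ge\ln10$, both claims follow.
\end{proof}

\begin{corollary}\label{cor:sep}
In Settings A and B, under the conditions of Theorem~\ref{thm:lower}, finding $\hat g$ with $\sup|\hat g-g|\le\eta/2$ with probability $1-\beta$ takes at least $\kappa_n\chi NM\ln(NM/\beta)$ expected runs in the worst case.
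\end{corollary}
\begin{proof}
Use the template of Theorem~\ref{thm:lower}(b) with $z=NM$. Setting each coefficient to the supremum of $|\hat g|+\eta/2$ over its group solves Problem~\ref{prob}.
\end{proof}

\begin{remark}
For fixed $n$, $z$, and $\beta$, Theorem~\ref{thm:main} therefore improves on every method that first estimates the mean gap uniformly, by a factor of order at least $\ln(NM)$. This includes multilevel Monte Carlo with an optimal allocation of runs.
\end{remark}

\subsection{Controller Synthesis}
Apply Theorem~\ref{thm:main} to each component $i$, with parameters $\beta_i$ and $\alpha_i$, and collect the results in a vector function $\gamma$. Consider the uncertain nominal model
\begin{equation}\label{eq:incl}
x^+\in f(x,u)+[-\gamma(x,u),\gamma(x,u)].
\end{equation}

\begin{theorem}\label{thm:traj}
With probability at least $1-\sum_i\beta_i$ over the data, the following holds.
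\begin{enumerate}
\item[(a)] In Settings A and B, $\E_w\hat f(x,u,w)$ lies in the set on the right of \eqref{eq:incl} for all $(x,u)\in X\times U$.
\item[(b)] In Setting C, take any initial state in $X$, any horizon $H$, and any causal controller, all of which may depend on the data. Drive $\hat\Sigma$ by fresh i.i.d.\ noise. With probability at least $1-H\sum_i\alpha_i$, each of its first $H$ transitions, up to its first exit from $X$, satisfies \eqref{eq:incl}.
\end{enumerate}
\end{theorem}
\begin{proof}
With the stated probability, Problem~\ref{prob}(i) holds for every component, which is (a). In Setting C, this event says that at every pair $(x,u)$, component $i$ of the successor violates \eqref{eq:incl} with probability at most $\alpha_i$. The noise at each step is independent of the data and the past, so the same bound holds conditionally on them. Summing over components and steps proves (b).
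\end{proof}

Suppose that a controller, obtained for instance as in \cite{reissig}, keeps all solutions of \eqref{eq:incl} in $X$ and enforces a specification over $H$ steps. In Setting C, the true simulator trajectory then meets that specification with the probability given in Theorem~\ref{thm:traj}(b).

\section{Case Studies}
We evaluate the bounds on the two examples of \cite{src}. These are calculations under Assumption~\ref{ass:sys}; no simulations were run. The constant in \eqref{eq:main} has not been optimized, but validity alone can be certified with explicit constants and a fixed sampling plan.

\begin{corollary}\label{cor:fixed}
Cover $X$ by finitely many sets $X_r\subseteq X$, each within distance $\epsilon$ of a point $x_r\in X_r$. Make $\hat N$ runs at each $(x_r,u)$, all independent. Let $\hat q=\sol(W)$ with $\phi_{r,u}(q)=\inf_{x\in X_r}\gamma_q(x,u)-L\epsilon$.
\begin{enumerate}
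\item[(a)] Assume (H1), and let $W_{r,u}$ be the absolute sample mean of $G$ plus some $\delta_1>0$. Then $\gamma_{\hat q}\ge|g|$ on $X\times U$ with probability at least $1-(z+1)\sigma^2/(\delta_1^2\hat N)$.
\item[(b)] Assume (H3), and let $W_{r,u}$ be the sample maximum of $|G|$. Then $\gamma_{\hat q}\ge g_\alpha$ on $X\times U$ with probability at least $1-(z+1)(1-\alpha)^{\hat N}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), Chebyshev's inequality bounds the probability that $W_{r,u}<|g(x_r,u)|$ by $\sigma^2/(\delta_1^2\hat N)$. In (b), the probability that $W_{r,u}<g_\alpha(x_r,u)$ is at most $(1-\alpha)^{\hat N}$. Apply Lemma~\ref{lem:couple} with one node per constraint, and then use the Lipschitz continuity of $|g|$ or $g_\alpha$.
\end{proof}

\textbf{A. TurtleBot.} Here $X=[0,4]^2\times[-\pi,\pi]$, $M=441$, $z=6$, and $\epsilon=0.017$. Comparing volumes shows that any cover has more than $2.1\times10^9$ grid pairs. A union bound multiplies the failure probability of one pair by this number, whereas Corollary~\ref{cor:fixed} multiplies it by $7$. For the tail gap with $\alpha=10^{-3}$ and $\beta=10^{-2}$, it suffices to make $6552$ runs per pair, while the union bound asks for more than $26{,}000$.

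Since $n=3$, Setting B applies if seeds can be reused. As $\eta\to0$, the total number of runs for the mean gap is then of order $\eta^{-3}\ln(1/\beta)$. It is of order $\eta^{-5}/\beta$ for the scheme of \cite{src}, and of order $\eta^{-3}\ln(1/(\eta\beta))$ for uniform multilevel estimation.

\textbf{B. Pendulum System.} Here $X=[-0.2,0.2]\times[-0.5,0.5]$, $M=21$, and $\epsilon=0.004$, so there are more than $1.67\times10^5$ grid pairs. A full quadratic template has $z=10$. With the same $\alpha$ and $\beta$, it suffices to make $7004$ runs per pair, against more than $16{,}600$ for the union bound. Since $n=2$, only Settings A and C apply.

\section{Conclusion and Future Work}
In Settings A--C, a nearly optimal gap function can be certified on the whole state-input set with $O(\chi NM\ln(z/\beta))$ expected runs. This order is optimal in the worst case under the conditions of Theorem~\ref{thm:lower}, and the tail gap extends the guarantee to true trajectories over a finite horizon. We have not determined the optimal count with reusable seeds for $n\le2$. The factor $\ln z$ is shown to be necessary for piecewise constant templates, and other templates may need less. It also remains open to combine the present bounds with grids that adapt to the unknown gap.

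\end{document}
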